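\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof of the\\
Doubly Stochastic Primal-Dual Coordinate Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the doubly stochastic primal-dual coordinate method
of Yu, Lin and Yang converges linearly. An extrapolated proximal step is an
ordinary proximal step with two centers. This gives one inequality, valid for
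both the primal and the dual update, and when its two instances are added the
coupling cancels. Both of the original theorems, on 1) the distance to the
saddle point and 2) the primal-dual objective gap, follow with their stated
parameters and constants. With no further work, the same argument halves the
iteration bound for the gap and replaces the worst-case norm of a sampled
submatrix by a mean-square constant, which is never larger and has a closed
form.
\end{abstract}

\section{Introduction}

Our subject is the regularized empirical risk minimization problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^p}\Big\{P(x)\equiv\frac1n\sum_{i=1}^n\phi_i(A_ix)+g(x)\Big\},
\qquad g(x)=\sum_{j=1}^pg_j(x_j),
\end{equation}
in which $A_i$ is the $i$-th row of a data matrix $A\in\R^{n\times p}$. We keep
the hypotheses of \citet{YLY}.

\begin{assumption}\label{assume}
There are $\lambda,\gamma>0$ such that every $g_j:\R\to\R$ is
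$\lambda$-strongly convex and every $\phi_i:\R\to\R$ is convex and
$(1/\gamma)$-smooth.
\end{assumption}

Put $B=A/n$, $\mu=\gamma/n$ and $f(y)=\frac1n\sum_{i=1}^n\phi_i^*(y_i)$, where
$\phi_i^*$ is the convex conjugate of $\phi_i$. The saddle-point form of
\eqref{eq:erm} is
\begin{equation}\label{eq:saddle}
\min_{x\in\R^p}\max_{y\in\R^n}\big\{L(x,y)\equiv g(x)+\ip{y}{Bx}-f(y)\big\}.
\end{equation}
By standard convex duality \citep{BC}, $f$ is proper, closed and
$\mu$-strongly convex, $P(x)=\sup_yL(x,y)$, the dual objective is
$D(y)=\inf_xL(x,y)$, and $L$ has a unique saddle point $(x^\star,y^\star)$.

The \emph{doubly stochastic primal-dual coordinate} (DSPDC) method of
\citet{YLY} solves \eqref{eq:saddle} by changing only $q$ random coordinates of
$x$ and $m$ random coordinates of $y$ at a time. The method and its two linear
convergence theorems are theirs. This paper contributes the following.
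\begin{itemize}
\item We derive both theorems from one lemma and one short proposition. The
only fact of convex analysis used in the proofs is that a $\nu$-strongly convex
function $Q$ with minimizer $\tilde z$ satisfies
\begin{equation}\label{eq:growth}
Q(w)\ge Q(\tilde z)+\frac\nu2\|w-\tilde z\|^2\qquad\text{for all }w.
\end{equation}
\item We find that the objective gap converges at the same rate as the
distance, and under the same parameters.
\item We find that the step sizes need to respect the sampled submatrices of
$A$ only in mean square.
\end{itemize}

\paragraph{Notation}
Throughout, $I\subset\{1,\dots,n\}$ and $J\subset\{1,\dots,p\}$ are independent
uniformly random sets of sizes $m$ and $q$, and
\[
a=p/q\ge1,\qquad b=n/m\ge1 .
\]
A subscript $I$ on a matrix selects rows, a superscript $J$ selects columns,
and $u_J,v_I$ are subvectors. We write $\|\cdot\|$ for the Euclidean norm and
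$\|\cdot\|_2$ for the spectral norm. A function is \emph{separable} if it is a
sum of functions of single coordinates. The scale constant of \citet{YLY} is
$\Lambda_{q,m}=\max_{I,J}\|A_I^J\|_2^2$. We let $\bar\Lambda_{q,m}$ be the
least $\Lambda$ for which
\begin{equation}\label{eq:ms}
\E\|A^Ju_J\|^2\le b\Lambda\,\E\|u_J\|^2,\qquad
\E\|(A_I)^Tv_I\|^2\le a\Lambda\,\E\|v_I\|^2
\qquad\text{for all }u\in\R^p,\ v\in\R^n.
\end{equation}
Each row belongs to $I$ with probability $1/b$, so
$\|A^Ju_J\|^2=b\,\E_I\|A_I^Ju_J\|^2\le b\Lambda_{q,m}\|u_J\|^2$. The same holds
with rows and columns exchanged, and therefore
\begin{equation}\label{eq:compare}
\bar\Lambda_{q,m}\le\Lambda_{q,m}.
\end{equation}

\paragraph{Paper Outline}
Section~\ref{sec:related} reviews the earlier proofs and the ideas that we
borrow, and Section~\ref{sec:summary} explains what is different here. The
algorithm and the theorems are stated in Section~\ref{sec:method} and carried
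over to blocks in Section~\ref{sec:block}. Section~\ref{sec:conclusion}
concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Related Work}\label{sec:related}

DSPDC descends from the deterministic method of \citet{CP} through the SPDC
method of \citet{ZX}, which samples dual coordinates only. The analysis of
\citet{YLY} extends that of SPDC, and it is the only proof of their theorems
that we know. It expands the coupling between the two updates into eight inner
products and uses a potential with an indefinite bilinear term. Three bilinear
terms are then estimated through the sparsity of the increments: two to show
that the potential decreases, and one to bound it from below. Recently,
\citet{XL} studied a closely related doubly stochastic iteration without strong
convexity. They obtain an ergodic rate, and a linear rate with restarts under a
growth condition. Their Lemma~4.1 makes the same three estimates.

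More is known when only one side is sampled. \citet{CERS} allow arbitrary
samplings, and bound the bilinear terms by the expected separable
overapproximation (ESO) of \citet{RT} and \citet{QR}. Condition \eqref{eq:ms} is
a pair of ESO inequalities; \citet[Remark~3.4]{XL} also point out that ESO can
be used with two-sided sampling. The closest analysis in spirit to ours is that
of RandProx \citep{CR}. Its potential is a sum of two squared distances, one of
them measured from a primal point shifted by the last dual increment. RandProx
updates all primal coordinates in every iteration, so its theorem does not
cover DSPDC.

Two further ingredients of our proof are borrowed. Passing from a full proximal
step to a sampled one by separability is standard \citep{ZX,YLY,CERS}. Letting
the movement of one player pay for the error made by the other is the mechanism
of optimistic learning in games \citep{RS,SALS}.

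\section{Summary of Results}\label{sec:summary}

In DSPDC each variable is updated against an extrapolation of the other, and
most of the original proof is spent on the interaction of these two
extrapolations. We ask two questions.
\begin{itemize}
\item \emph{Can each extrapolation be handled inside its own proximal step,
before the two steps are combined?}
\item \emph{Does the objective gap need an analysis of its own?}
\end{itemize}

The first answer is yes. Extrapolation adds a linear term $-\ip rw$ to the
objective of a proximal step with center $z$ and step size $\eta$, and
\begin{equation}\label{eq:two}
-\ip rw+\frac1{2\eta}\|w-z\|^2
=\frac1{4\eta}\|w-z\|^2+\frac1{4\eta}\|w-(z+2\eta r)\|^2+\text{const},
\end{equation}
where the constant does not depend on $w$. The step is thus an unextrapolated
one with \emph{two centers}, $z$ and $z+2\eta r$. The second center absorbs the
extrapolation. The first keeps control of the distance moved, which is needed
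to pay for the extrapolation in the other variable's next step. Shifting the
whole center, as one can with one-sided sampling, would lose this control. For
the distance theorem, the resulting potential is a sum of three squared
distances,
\[
\Big(\frac a{2\tau}+a\lambda\Big)\|x^{(t)}-x^\star\|^2
+\Big(\frac{2b-1}{4\sigma}+b\mu\Big)\|y^{(t)}-y^\star\|^2
+\frac1{4\sigma}\|\hat y^{(t)}-y^\star\|^2,
\]
where $\tau,\sigma$ are the step sizes and
$\hat y^{(t)}=y^{(t)}+2\sigma aB(x^{(t)}-x^{(t-1)})$. The theorem follows on
discarding the third square.

The second answer is no. The distance and the gap correspond to two choices of
one function in the same lemma. Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \citet{YLY} & This paper\\\hline
Proximal inequalities & four & one\\
One-iteration recursions & two & one\\
Coupling of the updates & expanded into eight terms & cancels on addition\\
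Young-type estimates & three, each using $\Lambda_{q,m}$
 & two squares discarded\\
Conditions on the rate & ten coefficient inequalities & one scalar inequality\\
Passage to the gap & Nesterov's smoothing theorem
 & inequality \eqref{eq:growth}\\\hline
\end{tabular}
\caption{What is needed to prove Theorems~\ref{thm:dist} and~\ref{thm:gap}
together.}\label{tab}
\end{table}

\section{Doubly Stochastic Primal-Dual Coordinate Method}\label{sec:method}

\subsection{Algorithm and Convergence Properties}

Algorithm~\ref{alg} is Algorithm~1 of \citet{YLY} in vector form. Its two
minimizations are separable, so only the sampled coordinates of $\tilde y$ and
$\tilde x$ are ever computed.

\begin{algorithm}[h]
\caption{DSPDC \citep{YLY}}\label{alg}
\textbf{Input:} $x^{(-1)}=x^{(0)}\in\R^p$, $y^{(0)}\in\R^n$, step sizes
$\tau,\sigma>0$, and $\theta$.\\
For $t=0,1,2,\dots$, draw $I$ and $J$ independently of the past and set
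\begin{align*}
\bar x^{(t)}&=x^{(t)}+\theta(x^{(t)}-x^{(t-1)}),\\
\tilde y&=\argmin_w\Big\{f(w)-\ip{B\bar x^{(t)}}{w}
 +\frac1{2\sigma}\|w-y^{(t)}\|^2\Big\},
&y_i^{(t+1)}&=\begin{cases}\tilde y_i,&i\in I,\\
 y_i^{(t)},&i\notin I,\end{cases}\\
\bar y^{(t+1)}&=y^{(t)}+b(y^{(t+1)}-y^{(t)}),\\
\tilde x&=\argmin_w\Big\{g(w)+\ip{B^T\bar y^{(t+1)}}{w}
 +\frac1{2\tau}\|w-x^{(t)}\|^2\Big\},
&x_j^{(t+1)}&=\begin{cases}\tilde x_j,&j\in J,\\
 x_j^{(t)},&j\notin J.\end{cases}
\end{align*}
\end{algorithm}

In both theorems, Assumption~\ref{assume} holds and $\Lambda$ is any positive
number with $\Lambda\ge\bar\Lambda_{q,m}$. By \eqref{eq:compare}, this includes
every positive $\Lambda\ge\Lambda_{q,m}$. The step sizes are the original ones,
determined by
\begin{equation}\label{eq:steps}
\tau\sigma=\frac{nmq}{4p\Lambda},\qquad
\frac p{2q\lambda\tau}+\frac pq=\frac{n^2}{2m\gamma\sigma}+\frac nm,
\end{equation}
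and we abbreviate
\[
K=\max\Big\{\frac pq,\frac nm\Big\}
 +\sqrt{\frac\Lambda{\lambda\gamma n}}\,\frac{np}{mq},
\qquad
\chi=\frac{\|A\|_2^2}{\lambda\gamma n}=\frac{\|B\|_2^2}{\lambda\mu}.
\]

\begin{theorem}\label{thm:dist}
If $\theta=\frac pq(1-\frac1K)$, then the iterates of Algorithm~\ref{alg}
satisfy, for all $t\ge0$,
\begin{align*}
&\Big(\frac p{2q\tau}+\frac{p\lambda}q\Big)\E\|x^{(t)}-x^\star\|^2
+\Big(\frac n{4m\sigma}+\frac\gamma m\Big)\E\|y^{(t)}-y^\star\|^2\\
&\qquad\le\Big(1-\frac1K\Big)^t
\Big[\Big(\frac p{2q\tau}+\frac{p\lambda}q\Big)\|x^{(0)}-x^\star\|^2
+\Big(\frac n{2m\sigma}+\frac\gamma m\Big)\|y^{(0)}-y^\star\|^2\Big].
\end{align*}
\end{theorem}

For $\Lambda\ge\Lambda_{q,m}$ this is exactly Theorem~1 of \citet{YLY}. We turn
to the objective gap.

\begin{theorem}\label{thm:gap}
If $\theta=\frac pq\rho$ with $1-\frac1K\le\rho\le1$, then the iterates of
Algorithm~\ref{alg} satisfy, for all $t\ge0$,
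\begin{align*}
\E\big[P(x^{(t)})-D(y^{(t)})\big]
\le\rho^t\,\frac{1+\chi}{\min\{\frac pq,\frac nm\}}
\Big[&\Big(\frac p{2q\tau}+\frac{p\lambda}{2q}\Big)\|x^{(0)}-x^\star\|^2
+\Big(\frac n{2m\sigma}+\frac\gamma{2m}\Big)\|y^{(0)}-y^\star\|^2\\
&+\max\Big\{\frac pq,\frac nm\Big\}\big(P(x^{(0)})-D(y^{(0)})\big)\Big].
\end{align*}
\end{theorem}

\begin{remark}
Theorem~2 of \citet{YLY} follows from the case $\rho=1-\frac1{2K}$. It has the
same bracket, and its prefactor is
\[
\frac1{\min\{\frac pq,\frac nm\}}
+\frac{\max\big\{\frac{\|A\|_2^2}{n\gamma},\frac{\|A\|_2^2}{\lambda n^2}\big\}}
      {\min\{\frac{\lambda p}q,\frac\gamma m\}}
=\frac1{\min\{a,b\}}+\chi\,\frac{\max\{\lambda,\mu\}}{\min\{a\lambda,b\mu\}}
\ge\frac{1+\chi}{\min\{a,b\}}.
\]
The choice $\rho=1-\frac1K$ reduces the iteration bound from
$2K\log(C/\epsilon)$ to $K\log(C/\epsilon)$, where $C$ is the right-hand side
at $t=0$.
\end{remark}

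\subsection{Efficient Computation of the Scale Constant}

This subsection is not used in the proofs. The constant $\Lambda_{q,m}$ is a
maximum over $\binom nm\binom pq$ submatrices, whereas $\bar\Lambda_{q,m}$ is
given by the usual ESO computation \citep{QR}. An index lies in $J$ with
probability $1/a$, and two distinct indices do so with probability $\alpha/a$,
where $\alpha=\frac{q-1}{p-1}$. Hence
\[
\E\|A^Ju_J\|^2=\frac1a\,u^T\big[\alpha A^TA+(1-\alpha)\Diag(A^TA)\big]u,
\qquad \E\|u_J\|^2=\frac1a\|u\|^2,
\]
where $\Diag$ keeps the diagonal of a matrix. With $\beta=\frac{m-1}{n-1}$, and
$0/0$ read as $1$, we obtain
\[
\bar\Lambda_{q,m}=\max\Big\{
\frac mn\big\|\alpha A^TA+(1-\alpha)\Diag(A^TA)\big\|_2,\
\frac qp\big\|\beta AA^T+(1-\beta)\Diag(AA^T)\big\|_2\Big\}.
\]
In particular, $\bar\Lambda_{1,1}$ is the largest \emph{average} of the squared
entries along a row or a column, while $\Lambda_{1,1}$ is the largest squared
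entry. For the $n\times n$ identity matrix these are $1/n$ and $1$, so the
second term of $K$ drops by a factor of $\sqrt n$.

\section{Extension with Block Coordinate Updates}\label{sec:block}

Let each $x_j$ and $y_i$ be a vector, and partition $A$ accordingly. Let $g_j$
and $\phi_i^*$ be proper closed functions, possibly taking the value $+\infty$,
that are strongly convex with moduli $\lambda$ and $\gamma$. This is the setting
of \citet[Section~5]{YLY}, which includes their applications with positive
semidefinite matrix variables. Neither \eqref{eq:compare} nor
Appendix~\ref{sec:proofs} uses that a coordinate is a scalar or that $g$ is
finite. Theorems~\ref{thm:dist} and~\ref{thm:gap} therefore hold as stated, with
``coordinate'' read as ``block''.

\section{Conclusion}\label{sec:conclusion}

Reading each extrapolated update of DSPDC as a proximal step with two centers
reduces its analysis to adding two instances of one inequality. This recovers
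the distance and gap theorems of \citet{YLY} in full. The size of the data
matrix enters the recursion at a single point, where a mean-square bound is
enough.

\appendix
\section{Convergence Analysis}\label{sec:proofs}

We first move the saddle point to the origin. Since the coupling is bilinear,
\[
L(x^\star+x,y^\star+y)-L(x^\star,y^\star)=g_\circ(x)+\ip y{Bx}-f_\circ(y),
\]
where $g_\circ(x)=L(x^\star+x,y^\star)-L(x^\star,y^\star)$ and
$f_\circ(y)=L(x^\star,y^\star)-L(x^\star,y^\star+y)$. These functions are
separable, are strongly convex with moduli $\lambda$ and $\mu$, and are
nonnegative by the saddle-point property. Algorithm~\ref{alg} consists of
coordinate proximal steps on $L$ and affine combinations, so it commutes with
this translation. The gap $P-D$ is also preserved. We may thus assume that
\[
(x^\star,y^\star)=(0,0),\qquad \min g=g(0)=0,\qquad \min f=f(0)=0.
\]
By \eqref{eq:growth}, we then have $g\ge\frac\lambda2\|\cdot\|^2$ and
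$f\ge\frac\mu2\|\cdot\|^2$.

\subsection{A technical lemma}

The lemma describes one sampled proximal step, primal or dual. Its linear term
is split as $s+r$, where $r$ will be the part due to extrapolation.

\begin{lemma}\label{lem}
Let $F$ be separable, closed and $\nu$-strongly convex with $F(0)=0$, and let
$h$ be a separable function with
$\nu\|\cdot\|^2\le h\le F+\frac\nu2\|\cdot\|^2$. For $\eta>0$ and $c\ge1$, put
$H=c\,(h+\frac1{2\eta}\|\cdot\|^2)$. Given vectors $z,s,r$ with $h(z)<\infty$,
let
\[
\tilde z=\argmin_w\Big\{F(w)-\ip{s+r}w+\frac1{2\eta}\|w-z\|^2\Big\},
\]
and let each coordinate $z_j^+$ equal $\tilde z_j$ with probability $1/c$ and
$z_j$ otherwise. If $\rho\ge1-\big(c+\frac c{2\eta\nu}\big)^{-1}$, then
\begin{equation}\label{eq:lem}
\E\Big[H(z^+)+\frac c{4\eta}\|z^+-z\|^2\Big]
\le\rho H(z)+\E\ip s{z+c(z^+-z)}+\ip rz+\eta\|r\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
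By \eqref{eq:two}, $\tilde z$ minimizes the $(\nu+\frac1\eta)$-strongly convex
function
\[
Q(w)=F(w)-\ip sw+\frac1{4\eta}\|w-z\|^2+\frac1{4\eta}\|w-z-2\eta r\|^2,
\]
so $Q(\tilde z)+(\frac\nu2+\frac1{2\eta})\|\tilde z\|^2\le Q(0)$ by
\eqref{eq:growth}. Discarding the last square in $Q(\tilde z)$ and using the
upper bound on $h$, we get
\[
\psi(\tilde z)\le Q(0)=\frac1{2\eta}\|z\|^2+\ip rz+\eta\|r\|^2,
\qquad\text{where}\quad
\psi(w)=\frac{H(w)}c+\frac1{4\eta}\|w-z\|^2-\ip sw .
\]
Since $\psi$ is separable, $c\,\E\psi(z^+)=\psi(\tilde z)+(c-1)\psi(z)$.
Inserting the bound on $\psi(\tilde z)$ gives \eqref{eq:lem} with
\[
\frac1{2\eta}\|z\|^2+\frac{c-1}cH(z)=H(z)-h(z)
\]
in place of $\rho H(z)$. Finally, the lower bound on $h$ gives
$H\le(c+\frac c{2\eta\nu})h$, and so $H-h\le\rho H$.
\end{proof}

\subsection{Convergence in distance to the optimal solution}

Let $h_g$ and $h_f$ be separable functions with
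\[
\lambda\|\cdot\|^2\le h_g\le g+\frac\lambda2\|\cdot\|^2,\qquad
\mu\|\cdot\|^2\le h_f\le f+\frac\mu2\|\cdot\|^2 .
\]
Both extremes are admissible. The lower ones will give Theorem~\ref{thm:dist}
and the upper ones Theorem~\ref{thm:gap}. Put
\[
\Phi=a\Big(h_g+\frac1{2\tau}\|\cdot\|^2\Big),\qquad
\Psi=b\Big(h_f+\frac1{2\sigma}\|\cdot\|^2\Big).
\]

\begin{proposition}\label{prop}
Under \eqref{eq:ms} and \eqref{eq:steps}, if $\theta=a\rho$ with
$1-\frac1K\le\rho\le1$, then for all $t\ge0$,
\begin{equation}\label{eq:main}
\E\Big[\Phi(x^{(t)})+\Psi(y^{(t)})-\frac1{4\sigma}\|y^{(t)}\|^2\Big]
\le\rho^t\big[\Phi(x^{(0)})+\Psi(y^{(0)})\big].
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the right-hand side is finite. All expectations below are
then finite sums of finite terms, because each coordinate of an iterate comes
from the initial point or from a proximal point.

The conditions \eqref{eq:steps} say that $4\tau\sigma ab\Lambda=n^2$, and that
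$a+\frac a{2\tau\lambda}$ and $b+\frac b{2\sigma\mu}$ have a common value $K_0$.
Thus
\[
(K_0-\max\{a,b\})^2\le(K_0-a)(K_0-b)=\frac{ab}{4\tau\sigma\lambda\mu}
=\frac{a^2b^2\Lambda}{\lambda\gamma n}.
\]
Hence $K_0\le K$, and Lemma~\ref{lem} applies to both updates with our $\rho$.

Let $r^{(t)}=aB(x^{(t)}-x^{(t-1)})$. Fix $t$, and write $x,y,r$ for the
quantities with index $t$ and $x^+,y^+,r^+,\bar y$ for those with index $t+1$.
The linear terms of the dual and primal updates split as
\[
B\bar x^{(t)}=Bx+\rho r,\qquad
-B^T\bar y=-B^Ty^++k,\qquad\text{where } k=B^T(y^+-\bar y)=(1-b)B^T(y^+-y).
\]
Apply Lemma~\ref{lem} to the dual update conditionally on the past, and to the
primal update conditionally on the past and $I$. After taking total
expectations, we have
\begin{align}
\E\Big[\Psi(y^+)+\frac b{4\sigma}\|y^+-y\|^2\Big]
&\le\E\big[\rho\Psi(y)+\ip{Bx}{\bar y}+\rho\ip ry+\rho^2\sigma\|r\|^2\big],
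\label{eq:dual}\\
\E\Big[\Phi(x^+)+\frac a{4\tau}\|x^+-x\|^2\Big]
&\le\E\big[\rho\Phi(x)-\ip{Bx}{\bar y}-\ip{r^+}{y^+}+\tau\|k\|^2\big].
\label{eq:primal}
\end{align}
In the second line we used
$-\ip{y^+}{Bx+r^+}+\ip kx=-\ip{Bx}{\bar y}-\ip{r^+}{y^+}$.

The increment $x^+-x$ is the restriction to $J$ of $\tilde x-x$, which is
independent of $J$. Likewise, $y^+-y$ is the restriction to $I$ of
$\tilde y-y$, which is independent of $I$. So \eqref{eq:ms} and
$4\tau\sigma ab\Lambda=n^2$ give
\begin{equation}\label{eq:pay}
\begin{aligned}
\sigma\,\E\|r^+\|^2&\le\frac{\sigma a^2b\Lambda}{n^2}\,\E\|x^+-x\|^2
 =\frac a{4\tau}\,\E\|x^+-x\|^2,\\
\tau\,\E\|k\|^2&\le\frac{\tau b^2a\Lambda}{n^2}\,\E\|y^+-y\|^2
 =\frac b{4\sigma}\,\E\|y^+-y\|^2 .
\end{aligned}
\end{equation}
Add \eqref{eq:dual}, \eqref{eq:primal} and both lines of \eqref{eq:pay}. Since
$\rho^2\le\rho$, the result is $\E V_{t+1}\le\rho\,\E V_t$ for
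\begin{align*}
V_t&=\Phi(x^{(t)})+\Psi(y^{(t)})+\ip{r^{(t)}}{y^{(t)}}+\sigma\|r^{(t)}\|^2\\
&=\Phi(x^{(t)})+\Psi(y^{(t)})-\frac1{4\sigma}\|y^{(t)}\|^2
 +\frac1{4\sigma}\|y^{(t)}+2\sigma r^{(t)}\|^2 .
\end{align*}
Therefore $\E V_t\le\rho^tV_0$. As $r^{(0)}=0$, discarding the last square
yields \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
In \eqref{eq:main}, take $h_g=\lambda\|\cdot\|^2$, $h_f=\mu\|\cdot\|^2$ and
$\rho=1-\frac1K$. Then $\Phi=(\frac p{2q\tau}+\frac{p\lambda}q)\|\cdot\|^2$ and
$\Psi=(\frac n{2m\sigma}+\frac\gamma m)\|\cdot\|^2$, and it remains to note that
$\frac1{4\sigma}\le\frac n{4m\sigma}$.
\end{proof}

\subsection{Convergence of objective gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $f(0)=0$, $f\ge\frac\mu2\|\cdot\|^2$ and $g\ge\frac\lambda2\|\cdot\|^2$,
\[
0\le\sup_w\{\ip w{Bx}-f(w)\}\le\frac{\|Bx\|^2}{2\mu}\le\chi\,g(x).
\]
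Adding $g(x)$ gives $g\le P\le(1+\chi)g$. By symmetry,
$f\le-D\le(1+\chi)f$. Consequently,
\begin{equation}\label{eq:sandwich}
\frac{\min\{a,b\}}{1+\chi}\big(P(x)-D(y)\big)
\le a\,g(x)+b\,f(y)\le\max\{a,b\}\big(P(x)-D(y)\big).
\end{equation}
Now take $h_g=g+\frac\lambda2\|\cdot\|^2$ and $h_f=f+\frac\mu2\|\cdot\|^2$, so
that
\[
\Phi(x)+\Psi(y)=\Big(\frac p{2q\tau}+\frac{p\lambda}{2q}\Big)\|x\|^2
+\Big(\frac n{2m\sigma}+\frac\gamma{2m}\Big)\|y\|^2+a\,g(x)+b\,f(y).
\]
The left-hand side of \eqref{eq:main} is then at least
$\E[a\,g(x^{(t)})+b\,f(y^{(t)})]$. The theorem follows from the lower bound in
\eqref{eq:sandwich} at time $t$ and the upper bound at time $0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bauschke and Combettes(2017)]{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem[Chambolle et~al.(2018)]{CERS}
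A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb.
Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and
imaging applications.
\emph{SIAM Journal on Optimization}, 28(4):2783--2808, 2018.

\bibitem[Chambolle and Pock(2011)]{CP}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to
imaging.
\emph{Journal of Mathematical Imaging and Vision}, 40(1):120--145, 2011.

\bibitem[Condat and Richt\'arik(2023)]{CR}
L.~Condat and P.~Richt\'arik.
RandProx: Primal-dual optimization algorithms with randomized proximal updates.
In \emph{ICLR}, 2023. arXiv:2207.12891.

\bibitem[Qu and Richt\'arik(2016)]{QR}
Z.~Qu and P.~Richt\'arik.
Coordinate descent with arbitrary sampling II: Expected separable
overapproximation.
\emph{Optimization Methods and Software}, 31(5):858--884, 2016.

\bibitem[Rakhlin and Sridharan(2013)]{RS}
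A.~Rakhlin and K.~Sridharan.
Optimization, learning, and games with predictable sequences.
In \emph{NIPS}, 2013.

\bibitem[Richt\'arik and Tak\'a\v{c}(2016)]{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}.
Parallel coordinate descent methods for big data optimization.
\emph{Mathematical Programming}, 156:433--484, 2016.

\bibitem[Syrgkanis et~al.(2015)]{SALS}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E. Schapire.
Fast convergence of regularized learning in games.
In \emph{NIPS}, 2015.

\bibitem[Xiao and Liu(2026)]{XL}
Y.~Xiao and H.~Liu.
On the convergence of doubly stochastic primal-dual hybrid gradient method.
arXiv:2605.17883, 2026.

\bibitem[Yu et~al.(2015)]{YLY}
A.~W. Yu, Q.~Lin, and T.~Yang.
Doubly stochastic primal-dual coordinate method for bilinear saddle-point
problem.
arXiv:1508.03390, 2015.

\bibitem[Zhang and Xiao(2017)]{ZX}
Y.~Zhang and L.~Xiao.
Stochastic primal-dual coordinate method for regularized empirical risk
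minimization.
\emph{Journal of Machine Learning Research}, 18:1--42, 2017. arXiv:1409.3257.

\end{thebibliography}

\end{document}
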